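# Optimal deterministic evaluation complexity of split equality fixed point problems for quasi-φ-nonexpansive mappings in $L_p$, $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the problem of finding $x=Tx$ and $y=Sy$ with $Ax=By$, where $T,S$ are closed quasi-$\phi$-nonexpansive mappings, $A,B$ are bounded linear operators, and a solution exists. We give an algorithm that needs no operator norm and converges strongly in $p$-uniformly convex smooth Banach spaces. Suppose that the two domains are closed subspaces of $L_p$, $2\le p<\infty$, and that the common target space is a closed subspace of $L_r$, $1<r<\infty$. Then an inertial version reaches fixed point residual $\delta$ and $\|Ax-By\|\le\varepsilon$ with $O(\delta^{-p})$ evaluations of $T,S$ and
$$O\big(\min\{\varepsilon^{-q},\ \delta^{-p(1-1/q)}\varepsilon^{-1}\}\big),\qquad q=\min\{p,\max\{2,r\}\},$$
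evaluations of $A,B$ and their adjoints. For $L_p[0,1]$ and $L_r[0,1]$, and all small $\varepsilon,\delta$, both counts are optimal up to constant factors among deterministic methods of finite worst-case cost. Only evaluations are counted; auxiliary convex problems are assumed to be solved exactly.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 46B09, 90C60.

*Key words and phrases.* Split equality, quasi-$\phi$-nonexpansive mapping, inertial method, cotype, evaluation complexity.

## 1. INTRODUCTION

Let $E_1,E_2,E_3$ be real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. For closed convex sets $\mathcal C\subset E_1$ and $\mathcal Q\subset E_2$, Moudafi's *split equality problem* [18] asks for $x\in\mathcal C$ and $y\in\mathcal Q$ with $Ax=By$. If the sets are known only as the fixed point sets of mappings $T$ and $S$, one obtains the *split equality fixed point problem* (SEFPP). Its solution set is
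$$\Gamma=\{(x,y)\in F(T)\times F(S):Ax=By\}.\tag{1.1}$$

For quasi-$\phi$-nonexpansive mappings, the SEFPP was studied in 2-uniformly convex spaces by Chidume, Romanus and Nyaba [9]. Inertial variants appear in [1, 2]. Zegeye *et al.* [25] proved strong convergence of an inertial method for Bregman relatively nonexpansive-type mappings in reflexive spaces.

Chidume, Adam and Adamu [8, Theorem 3.1] proposed an inertial shrinking projection method for closed quasi-$\phi$-nonexpansive mappings, with $E_1,E_2$ $p$-uniformly convex and all three spaces uniformly smooth. Their aim was to cover $l_p$, $L_p$ and the Sobolev spaces for $p>2$. Their theorem asserts strong convergence to some point of $\Gamma$.

**Remark 1.1.** The algorithm of [8] needs a correction. It imposes two inequalities separately, although a solution is only shown to satisfy their sum. Example 5.1 shows that the first step can remove the only solution. We therefore work in the product space.

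To our knowledge, none of these theorems bounds the work needed for a given accuracy. There are two accuracies to consider. We call $(x,y)$ an *$(\varepsilon,\delta)$-solution* if
$$\|Ax-By\|\le\varepsilon,\qquad \big(\|x-Tx\|^p+\|y-Sy\|^p\big)^{1/p}\le\delta.\tag{1.2}$$
There are also two costs: the number $N_{\rm fix}$ of evaluations of $T,S$, and the number $N_{\rm lin}$ of evaluations of $A,B,A^*,B^*$.

The closest quantitative result that we know for merely closed mappings is the summability of Bregman steps, proved by Bauschke, Chen and Wang [4] in finite dimension; see also [3, 23]. Their argument, applied in the product space, gives $O(\delta^{-p}+\varepsilon^{-p})$ for both costs. For nonsmooth convex minimization with linear constraints in Euclidean spaces, sliding methods need $O(1/\varepsilon)$ linear operations alongside $O(1/\varepsilon^2)$ subgradients [15]. One might expect the two costs to separate in the same way for the SEFPP.

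This paper determines both costs. Assume $\Gamma\ne\emptyset$. Theorem 3.1 gives strong convergence to the generalized projection of the starting point onto $\Gamma$, under weaker hypotheses on the spaces than those of [8]. If $E_1,E_2$ are closed subspaces of $L_p$, $2\le p<\infty$, and $E_3$ is a closed subspace of $L_r$, $1<r<\infty$, it also gives
$$N_{\rm fix}=O(\delta^{-p}),\qquad N_{\rm lin}=O\big(\min\{\varepsilon^{-q},\ \delta^{-p(1-1/q)}\varepsilon^{-1}\}\big),\qquad q=\min\{p,\max\{2,r\}\}.\tag{1.3}$$
Theorem 3.2 gives matching lower bounds for deterministic methods on $L_p[0,1]$ and $L_r[0,1]$.

Thus the costs do not separate. The fixed point accuracy multiplies the linear cost, and no finite budget for $T$ and $S$ removes this factor. In infinite-dimensional Hilbert space, the optimal order of $N_{\rm lin}$ is $\min\{\varepsilon^{-2},(\varepsilon\delta)^{-1}\}$. For $p>2$, the factor depends on the cotype of $E_3$. To attain it, the algorithm changes the function used for projecting, by a weight built from the square function of its own earlier steps.

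**Remark 1.2.** Several of our tools come from earlier work.

- The cuts are those of the shrinking projection method [23, 4]. Localization to a sublevel set comes from level methods [16].
- The inertial subroutine is of optimistic, or reflected, type [21, 17].
- Its regularizer uses Burkholder's method [7] in the pathwise form of [5]. Foster, Rakhlin and Sridharan [12] introduced Burkholder functions into online learning.
- Weights made of accumulated squares go back to AdaGrad [11].
- Learning about an operator from unsuccessful steps is the "smooth until proven guilty" principle; see [14].
- The lower bounds use resisting oracles and hidden chains, as in [19, 20, 13]. Lower bounds of product form are known in decentralized optimization [22].

Our contribution is the two-accuracy law (1.3), with a strongly convergent algorithm that attains it and the matching lower bounds.

## 2. PRELIMINARIES

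Throughout, $2\le p<\infty$, and a prime denotes the conjugate exponent. In a smooth Banach space $E$, let $J_p$ be the Gâteaux derivative of $\|\cdot\|^p/p$, and put
$$\phi_p(z,x)=\|z\|^p-p\langle z,J_px\rangle+(p-1)\|x\|^p.$$
This is the Bregman distance of $\|\cdot\|^p$, so it is unchanged on passing to a subspace. Expanding the definition gives
$$\phi_p(z,x)-\phi_p(z,w)=\phi_p(w,x)+p\langle z-w,J_pw-J_px\rangle.\tag{2.1}$$

**Definition 2.1.** A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if $F(T)\neq\emptyset$ and $\phi_p(z,Tx)\le\phi_p(z,x)$ for all $z\in F(T)$ and $x\in E$. It is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$.

**Lemma 2.1** ([24]). *If $E$ is $p$-uniformly convex and smooth, there is $\mu\in(0,1]$ such that $\phi_p(z,x)\ge\mu\|z-x\|^p$ for all $z,x\in E$. For subspaces of $L_p$, $\mu$ depends only on $p$.*

In such a space, $\phi_p(\cdot,x)$ has a unique minimizer on each nonempty closed convex set $D$. We denote it by $\Pi_Dx$ and call it the *generalized projection*.

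**Lemma 2.2.** *There is $\vartheta=\vartheta(p)\ge1$ such that, in every $L_p$ space,*
$$\phi_p(z,w)\le\vartheta\big(\phi_p(z,c)+\phi_p(w,c)\big).$$

*Proof.* Let $M(a)=|a|^{p/2-1}a$. For real $a\ne b$, the ratio $\phi_p(a,b)/(M(a)-M(b))^2$ is positive, continuous and homogeneous of degree zero. By Taylor's formula, it tends to $2(p-1)/p$ at every nonzero point of the diagonal. It therefore lies between two positive constants. On integrating, $\phi_p(z,w)$ is comparable to $\|M(z)-M(w)\|_2^2$. Now use the triangle inequality in $L_2$. □

For a finite list $\mathbf d=(d_j)$ of vectors and independent uniform signs $\mathsf r_j$, put
$$\operatorname{Rad}(\mathbf d)=\Big(\mathbb E\Big\|\sum_j\mathsf r_jd_j\Big\|^2\Big)^{1/2}.$$
If the $d_j$ are functions, put $\operatorname{sq}(\mathbf d)=(\sum_jd_j^2)^{1/2}$, pointwise. Both quantities vanish for the empty list.

**Definition 2.2.** A Banach space has *cotype* $q\in[2,\infty)$ with constant $C_q$ if $(\sum_j\|d_j\|^q)^{1/q}\le C_q\operatorname{Rad}(\mathbf d)$ for all finite lists.

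We use two classical facts [10]. The space $L_r$, $1\le r<\infty$, has cotype $\max\{2,r\}$. By Khintchine's inequality, the $L_\beta$ norm of a scalar sum $\sum_j\mathsf r_ja_j$ is comparable to $\|a\|_{\ell_2}$, with constants depending only on $\beta\in[1,\infty)$, and is at most $\sqrt\beta\,\|a\|_{\ell_2}$.

**Lemma 2.3.**

1. *$\operatorname{Rad}$ does not decrease when a list is enlarged. In particular, $\|d_j\|\le\operatorname{Rad}(\mathbf d)$.*
2. *For vectors $d_j$ and functionals $e_j$, $|\sum_j\langle d_j,e_j\rangle|\le\operatorname{Rad}(\mathbf d)\operatorname{Rad}(\mathbf e)$.*
3. *In $L_\beta$, $1<\beta<\infty$, one has $\operatorname{Rad}(\mathbf d)\le\sqrt\beta\,\|\operatorname{sq}(\mathbf d)\|$.*
4. *In a space of cotype $q$, if $\mathbf d$ is the concatenation of lists $\mathbf d_i$, then $(\sum_i\operatorname{Rad}(\mathbf d_i)^q)^{1/q}\le C_q\operatorname{Rad}(\mathbf d)$.*

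*Proof.* Part 1 is Jensen's inequality. For part 2, write the sum as $\mathbb E\langle\sum\mathsf r_jd_j,\sum\mathsf r_je_j\rangle$. Part 3 follows from Hölder's and Khintchine's inequalities if $\beta\ge2$, and from Minkowski's integral inequality if $\beta\le2$.

For part 4, let $Y_i$ be independent random signed sums of the lists $\mathbf d_i$. Convexity of the $\ell_{q/2}$ norm and the cotype inequality, with new signs $\mathsf r_i'$, give
$$\Big(\sum_i(\mathbb E\|Y_i\|^2)^{q/2}\Big)^{2/q}\le\mathbb E\Big(\sum_i\|Y_i\|^q\Big)^{2/q}\le C_q^2\,\mathbb E\Big\|\sum_i\mathsf r'_iY_i\Big\|^2=C_q^2\operatorname{Rad}(\mathbf d)^2.\qquad\square$$

For $a\in\mathbb R$ and $t\ge0$, define
$$U_\beta(a,t)=\begin{cases}\frac{2}{\beta-1}|a|^\beta-(a^2+t)^{\beta/2},&1<\beta\le2,\\[2pt] (a^2+t/\beta^2)^{\beta/2}-2(t/\beta^2)^{\beta/2},&2<\beta<\infty.\end{cases}$$
The function $h_\beta=\partial_aU_\beta$ is continuous, and $|h_\beta(a,t)|\le C(a^2+t)^{(\beta-1)/2}$.

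**Lemma 2.4.** *For all real $a,a_0,d$ and $t\ge0$:*

1. *$U_\beta(a+d,t+d^2)\ge U_\beta(a,t)+h_\beta(a,t)d$;*
2. *the function $a\mapsto h_\beta(a,t+(a-a_0)^2)$ is nondecreasing;*
3. *$U_\beta(a,t)\le C|a|^\beta-C^{-1}t^{\beta/2}$, where $C=C(\beta)$.*

*Proof.* Let $\zeta$ be an affine curve in Euclidean space. Where $\zeta\ne0$, the second derivative of $|\zeta|^\beta$ equals $\beta|\zeta|^{\beta-2}|\zeta'|^2$ times a number between $1$ and $\beta-1$.

The function $\psi(d)=U_\beta(a+d,t+d^2)$ is $C^1$, with $\psi'(0)=h_\beta(a,t)$. Put $\theta=1$ if $\beta\le2$ and $\theta=1/\beta$ otherwise, and let $\zeta(d)=(a+d,\theta\sqrt t,\theta d)$. Outside a finite set,
$$\psi''\ge2\beta|a+d|^{\beta-2}-2\beta|\zeta|^{\beta-2}\ge0\quad(\beta\le2),$$
$$\psi''\ge\beta\big(1-2(\beta-1)/\beta^2\big)|\zeta|^{\beta-2}\ge0\quad(\beta>2).$$
Hence $\psi$ is convex, which proves part 1.

For part 2, let $\varrho^2=a^2+\theta^2t+\theta^2(a-a_0)^2$. Where $\varrho\neq0$,
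$$\frac{d}{da}(a\varrho^{\beta-2})=\varrho^{\beta-2}\big(1+(\beta-2)\kappa\big),\qquad\kappa=\frac{a^2+\theta^2a(a-a_0)}{\varrho^2}\ge-\frac\theta2.$$
If $\beta>2$, the function in part 2 is $\beta a\varrho^{\beta-2}$, and this derivative is positive. If $\beta\le2$, its derivative at $a\ne0$ is at least $2\beta|a|^{\beta-2}-\frac32\beta\varrho^{\beta-2}\ge0$.

Part 3 is immediate for $\beta\le2$. For $\beta>2$, use $(a^2+y)^{\beta/2}\le C|a|^\beta+\frac32y^{\beta/2}$ for $y\geq0$. □

**Lemma 2.5.** *Let $1<\beta_1,\beta_2<\infty$, and let $X$ be a closed subspace of $L_{\beta_1}(\nu_1)\times L_{\beta_2}(\nu_2)$ with the maximum norm. Let $K$ be a closed convex subset of the unit ball of $X$ containing $\xi_0=0$. There is a rule which, given $g_1,\dots,g_k\in X^*$, chooses $\xi_k\in K$ by one convex minimization, such that*
$$\sum_{j=1}^k\langle\xi_j-\xi,g_j\rangle+\big\|\operatorname{sq}\big((\xi_j-\xi_{j-1})_{j\le k}\big)\big\|\le b\qquad(k\ge1,\ \xi\in K).\tag{2.2}$$
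*The constant $b>0$ depends only on $\beta_1,\beta_2$.*

*Proof.* Superscripts denote the two components. Put $G_j=g_1+\dots+g_j$ and, pointwise, $t_j=\sum_{l\le j}(\xi_l-\xi_{l-1})^2$. Choose $\xi_j$ to minimize over $K$ the function
$$\xi\mapsto\langle\xi,G_j\rangle+\sum_{i=1}^2\int\!\!\int_0^{\xi^i(\omega)}h_{\beta_i}\Big(a,\ t^i_{j-1}(\omega)+\big(a-\xi^i_{j-1}(\omega)\big)^2\Big)\,da\,d\nu_i(\omega).$$
This function is convex by Lemma 2.4(2). It is continuous and Gâteaux differentiable by the growth bound on $h_\beta$. Since $K$ is weakly compact, a minimizer exists. With $H_j=(h_{\beta_i}(\xi_j^i,t_j^i))_{i=1,2}$, it satisfies
$$\langle\xi-\xi_j,G_j+H_j\rangle\ge0\qquad(\xi\in K).$$

Fix $k$ and $\xi\in K$. For the following computation only, write $\xi_{k+1}=\xi$. Note that $H_0=0$. Summation by parts and Lemma 2.4(1) give
$$\sum_{j=1}^k\langle\xi_j-\xi,g_j\rangle=-\sum_{j=1}^k\langle\xi_{j+1}-\xi_j,G_j\rangle\le\sum_{j=0}^k\langle\xi_{j+1}-\xi_j,H_j\rangle\le\sum_i\int U_{\beta_i}(\xi^i,t^i_{k+1})\,d\nu_i.$$
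Let $y_i=\|(t_k^i)^{1/2}\|_{\beta_i}$. By Lemma 2.4(3), the last sum is at most $\sum_i(C-C^{-1}y_i^{\beta_i})$. Since $\beta_i>1$, this is at most $b-\max_iy_i$ for a suitable $b$. □

The last lemma will be used to construct quasi-$\phi$-nonexpansive mappings.

**Lemma 2.6.** *Let $\xi$ be a nonzero continuous functional on an $L_p$ space $X$. There is a continuous map $\pi_\xi:X\times\mathbb R\to X$ such that $\xi(\pi_\xi(x,t))=t$, $\pi_\xi(x,\xi(x))=x$, and*
$$\phi_p(z,\pi_\xi(x,t))\le\phi_p(z,x)\quad\text{whenever $t$ lies between $\xi(x)$ and $\xi(z)$.}$$

*Proof.* The map $J_p$ is a homeomorphism of $X$ onto $X^*$. Put $w_\lambda=J_p^{-1}(J_px+\lambda\xi)$. The function $\lambda\mapsto\xi(w_\lambda)$ is the derivative of the strictly convex superlinear function $\|J_px+\lambda\xi\|^{p'}/p'$. It is thus an increasing bijection of $\mathbb R$, and it is jointly continuous in $(x,\lambda)$.

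Hence $\xi(w_\lambda)=t$ has a unique root $\lambda$. This root is continuous in $(x,t)$ and has the sign of $t-\xi(x)$. Set $\pi_\xi(x,t)=w_\lambda$. By (2.1),
$$\phi_p(z,x)-\phi_p(z,w_\lambda)\ge p\lambda(\xi(z)-t)\ge0.\qquad\square$$

## 3. MAIN RESULTS

Give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$, and define
$$L(x,y)=Ax-By,\qquad W(x,y)=(Tx,Sy).$$
The functional $\phi_p$ of $E$ is the sum of those of the factors, so the inequality of Lemma 2.1 passes to $E$. If $T,S$ are closed and quasi-$\phi$-nonexpansive, then so is $W$. Moreover, $\Gamma=F(W)\cap\ker L$.

We consider three settings.

- **(A)** $E_1,E_2$ are $p$-uniformly convex and smooth, $E_3$ is any Banach space, and $q=p$.
- **(B)** $E_1,E_2$ are closed subspaces of $L_p$ spaces, and $E_3$ has cotype $q\in[2,p]$.
- **(C)** $E_1,E_2$ are closed subspaces of $L_p$ spaces, $E_3$ is a closed subspace of an $L_r$ space with $1<r<\infty$, and $q=\min\{p,\max\{2,r\}\}$.

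The letter $C$ denotes constants depending only on the exponents, on $\mu$, and in (B) on the cotype constant.

In (B) and (C), $E$ is a closed subspace of $L_p(\nu)$, where $\nu$ is the measure on the disjoint union of the two measure spaces. For $s,z\in L_p(\nu)$ with $s\ge0$, put
$$[z]_s^2=\int s^{p-2}z^2\,d\nu,\qquad\text{so that}\qquad[z]_s^2\le\|s\|^{p-2}\|z\|^2.\tag{3.1}$$
We use the convention $0^0=1$.

### 3.1. An inertial subroutine

The subroutine either finds a point with small linear residual in a given set, or separates that set from $\ker L$. If this takes many steps, it also supplies directions on which $L$ is large. Elements of $L_{r'}$ act on $E_3$ by restriction.

**Proposition 3.1.** *Assume setting (C). Let $\varepsilon,\rho>0$ and $0\le s\in L_p(\nu)$. Let $K\subset E$ be closed and convex, let $c\in K$, and suppose that*
$$\|z-c\|\le\rho,\qquad[z-c]_s^2\le\rho^p\qquad(z\in K).$$
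*There is a procedure, not using $\|L\|$, which returns a finite list $\mathbf d$ in $E$ and one of the following:*

- *a point $w\in K$ with $\|Lw\|\le\varepsilon$;*
- *a functional $\bar v\in E_3^*$ with $\langle z,L^*\bar v\rangle>0$ for all $z\in K$.*

*It uses at most $C(1+\operatorname{Rad}(L\mathbf d)/\varepsilon)$ evaluations of $L$ and $L^*$, and*
$$\|\operatorname{sq}(\mathbf d)\|^p+[\operatorname{sq}(\mathbf d)]_s^2\le C\rho^p.\tag{3.2}$$

*Proof.* The map $\iota d=(d/\rho,\ s^{p/2-1}d/\rho^{p/2})$ embeds $E$ isomorphically in $L_p(\nu)\times L_2(\nu)$. It sends $K-c$ into the unit ball. Through $\iota$, Lemma 2.5 gives a *primal rule*, which receives functionals on $E$ and chooses points $w_j\in K$, starting from $w_0=c$.

Applied to the unit ball of $L_{r'}\times\{0\}$, the lemma gives a *dual rule*, which chooses $v_j\in L_{r'}$, starting from $v_0=0$. Let $b$ be the sum of the two constants in (2.2).

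A *run with budget $N$* starts both rules afresh, with $\gamma=2b/(N\varepsilon)$, $w_{-1}=c$ and $v_{-1}=0$. Its $j$-th step is
$$\begin{cases}\tilde w_j=w_{j-1}+(w_{j-1}-w_{j-2}),\qquad\tilde v_j=v_{j-1}+(v_{j-1}-v_{j-2});\\ w_j=\text{the reply of the primal rule to }\gamma L^*\tilde v_j;\\ v_j=\text{the reply of the dual rule to }-\gamma L\tilde w_j.\end{cases}\tag{3.3}$$
Once $Lc$ is known, each step needs only the evaluations $Lw_j$ and $L^*v_j$. All other required values follow by linearity.

Put $d_j=w_j-w_{j-1}$ and $e_j=v_j-v_{j-1}$. Let $\bar w_k,\bar v_k$ be the averages of the iterates with indices $1,\dots,k$. Define
$$\sigma_k=\|\operatorname{sq}((\iota d_j)_{j\le k})\|,\qquad\tau_k=\|\operatorname{sq}((e_j)_{j\le k})\|,$$
$$\operatorname{gap}_k=\|L\bar w_k\|-\min_{z\in K}\langle z,L^*\bar v_k\rangle\ge0.$$
The run stops at the first $k$ for which either $\operatorname{gap}_k\le\varepsilon$, or
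$$\gamma k\operatorname{gap}_k+\sigma_k+\tau_k>2b.\tag{3.4}$$
It *succeeds* if $\operatorname{gap}_k\le\varepsilon$, and *fails* otherwise. By the choice of $\gamma$, it stops with $k\le N$.

After a successful run, return $\bar w_k$ if $\|L\bar w_k\|\le\varepsilon$. Otherwise $\min_{z\in K}\langle z,L^*\bar v_k\rangle>0$, and we return $\bar v_k$.

Suppose that a run fails at step $k$. Let $z\in K$ attain the minimum in $\operatorname{gap}_k$, and let $v$ in the unit ball of $L_{r'}$ norm $L\bar w_k$. Put
$$\mathbf d=(d_1,\dots,d_k,\ z-w_k),\qquad\ell=\operatorname{Rad}(L\mathbf d).$$
The run did not stop earlier, so $\sigma_{k-1}+\tau_{k-1}\le2b$. Differences of points in a unit ball have norm at most $2$. Hence $\tau_k\le2b+2$ and $\|\operatorname{sq}(\iota\mathbf d)\|\le2b+4$. This proves (3.2) for $\mathbf d$.

We have $\tilde w_j=w_j-(d_j-d_{j-1})$, $\tilde v_j=v_j-(e_j-e_{j-1})$ and $d_0=e_0=0$. Summation by parts gives
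$$\begin{aligned}\sum_{j=1}^k\big(\langle L(w_j-z),\tilde v_j\rangle-\langle L\tilde w_j,v_j-v\rangle\big)={}&k\operatorname{gap}_k+\langle L(z-w_k),e_k\rangle+\langle Ld_k,v_k-v\rangle\\&+\sum_{j=1}^k\big(\langle Ld_j,e_{j-1}\rangle-\langle Ld_{j-1},e_j\rangle\big).\end{aligned}$$
By Lemma 2.3, the terms following $k\operatorname{gap}_k$ have a sum of absolute value at most $(4+2\sqrt{r'}\,\tau_k)\ell\le C\ell$. Adding the two inequalities (2.2) therefore yields
$$\gamma k\operatorname{gap}_k+\sigma_k+\tau_k\le b+C\gamma\ell.$$
Comparison with (3.4) gives $b<C\gamma\ell$, that is,
$$N\le C\operatorname{Rad}(L\mathbf d)/\varepsilon.\tag{3.5}$$

Now perform runs with $N=1,2,4,\dots$ until one succeeds. This happens, because (3.2) and Lemma 2.3(3) bound the right side of (3.5) by $C\|L\|\rho/\varepsilon$. Return the list of the last failed run, or the empty list if no run failed. The total number of steps is $1$, or at most four times the last failed budget. The evaluation bound follows from (3.5). □

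### 3.2. Strong convergence theorem

For $w\in E$ and $v\in E_3^*$, define the cuts
$$H(w)=\{z:\phi_p(z,Ww)\le\phi_p(z,w)\},\qquad H^*(v)=\{z:\langle z,L^*v\rangle\le0\}.$$
Each is given by one continuous affine inequality, and each contains $\Gamma$.

**Algorithm 3.1.** Choose $z_0\in E$ and positive sequences $\varepsilon_n\to0$ and $\delta_n\to0$. Put $f_0=\phi_p(\cdot,z_0)$ and $D=E$.

Stage $n\geq1$ begins by setting $u_n=\Pi_Dz_0$ and $s=0$. Throughout the stage, let
$$f(z)=f_0(z)+[z-u_n]_s^2,\qquad c=\operatorname*{argmin}_Df.$$
The *centre* $c$ is recomputed whenever $D$ or $s$ changes. In setting (A), omit $s$ and all terms $[\,\cdot\,]_s$. The stage repeats the following *round*.

1. While $\|c-Wc\|>\delta_n$, replace $D$ by $D\cap H(c)$.
2. If $\|Lc\|\le\varepsilon_n$, end the stage with $z_n=c$. Otherwise choose $v\in E_3^*$ with $\|v\|=1$ and $\langle Lc,v\rangle=\|Lc\|$. Put $D^+=D\cap H^*(v)$, and let $\mathbf d$ be the empty list.
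3. *(Only in setting (C).)* Put $\rho=(2^{p+1}\vartheta)^{-1/p}\delta_n$. Apply Proposition 3.1, with tolerance $\varepsilon_n$, to
$$K=\{z\in D:f(z)\le f(c)+\mu\rho^p\},$$
and let $\mathbf d$ be the returned list.
   - If a functional $\bar v$ is returned, intersect $D^+$ with $H^*(\bar v)$.
   - If a point $w$ is returned and $\|w-Ww\|>\delta_n$, intersect $D^+$ with $H(w)$.
   - If a point $w$ is returned and $\|w-Ww\|\le\delta_n$, end the stage with $z_n=w$.
4. Let $c^+$ minimize $f$ on $D^+$, and append $c^+-c$ to $\mathbf d$. Then replace $D$ by $D^+$ and $s$ by $(s^2+\operatorname{sq}(\mathbf d)^2)^{1/2}$.

**Theorem 3.1.** *Assume one of the settings (A), (B), (C). Let $A,B$ be bounded linear operators, let $T,S$ be closed quasi-$\phi$-nonexpansive mappings, and suppose that $\Gamma\ne\emptyset$. Then every stage of Algorithm 3.1 ends, $z_n=(x_n,y_n)$ is an $(\varepsilon_n,\delta_n)$-solution, and $z_n$ converges strongly to $z^\dagger=\Pi_\Gamma z_0$.*

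*Let $R\ge\max\{\phi_p(z^\dagger,z_0)^{1/p},\sup_n\delta_n\}$ and $\Lambda\ge\max\{\|L\|R,\sup_n\varepsilon_n\}$. In setting (C), the costs of stage $n$ satisfy*
$$N_{\rm fix}\le C\Big(\frac R{\delta_n}\Big)^p,\qquad N_{\rm lin}\le C\min\Big\{\Big(\frac\Lambda{\varepsilon_n}\Big)^q,\ \Big(\frac R{\delta_n}\Big)^{p(1-1/q)}\frac\Lambda{\varepsilon_n}\Big\}.\tag{3.6}$$
*In settings (A) and (B), they satisfy*
$$N_{\rm fix}\le C(R/\delta_n)^p+C(\Lambda/\varepsilon_n)^q,\qquad N_{\rm lin}\le C(\Lambda/\varepsilon_n)^q.\tag{3.7}$$
*If $\varepsilon_{n+1}\le\varepsilon_n/2$ and $\delta_{n+1}\le\delta_n/2$ for all $n$, these bounds also hold for the total costs of stages $1,\dots,n$.*

*Proof.* The proof has five steps. In the first four we fix a stage and write $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$. A round is *complete* if it reaches instruction 4. For such a round, put $\Delta=f(c^+)-f(c)$, computed before $s$ is changed.

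**Step 1. Every instruction is well defined.**

The sets $D$ and $D^+$ are closed and convex and contain $\Gamma$. The function $f$ is continuous, strictly convex and coercive, and $E$ is reflexive. So the minimizers exist and are unique. First-order optimality of $c$ and Lemma 2.1 give
$$f(z)-f(c)\ge\phi_p(z,c)+[z-c]_s^2\ge\mu\|z-c\|^p+[z-c]_s^2\qquad(z\in D).\tag{3.8}$$
In particular, $K$ satisfies the hypotheses of Proposition 3.1.

If $z\in H(w)$, then $\|z-w\|$ and $\|z-Ww\|$ are both at most $(\phi_p(z,w)/\mu)^{1/p}$. Hence
$$\mu\|w-Ww\|^p\le2^p\phi_p(z,w)\qquad(z\in H(w)).\tag{3.9}$$
Taking $w=z$ shows that $F(W)=\bigcap_wH(w)$. Thus $\Gamma$ is closed and convex, and $z^\dagger$ exists.

**Step 2. The minimum value increases.**

Let $m=\min_Df-f_0(u_n)$. It starts at $0$. It never decreases during the stage, because $D$ shrinks and $s$ increases. By (3.8) and (3.9), every cut in instruction 1 increases $m$ by at least $\mu(\delta/2)^p$. Instruction 4 increases $m$ by at least $\Delta$.

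In setting (C), every complete round satisfies
$$\Delta>\mu\rho^p.\tag{3.10}$$
Indeed, if a functional was returned, then $c^+\in D\setminus K$, which gives (3.10). If a point $w$ was returned, then $c^+\in H(w)$ and $\|w-Ww\|>\delta$. By (3.9), Lemma 2.2 and (3.8),
$$\mu\delta^p<2^p\vartheta\big(\phi_p(c^+,c)+\phi_p(w,c)\big)\le2^p\vartheta(\Delta+\mu\rho^p).$$
Since $\delta^p=2^{p+1}\vartheta\rho^p$, (3.10) follows again.

**Step 3. The weight stays bounded.**

We claim that, at every moment of the stage,
$$\|s\|^p\le Cm,\qquad m\le C\big(f_0(z)-f_0(u_n)\big)\quad\text{for every $z$ in the current set $D$}.\tag{3.11}$$
In setting (A) there is no weight, and the second inequality is trivial. Consider (B) and (C).

In a complete round, let $\sigma=\operatorname{sq}(\mathbf d)$, with $c^+-c$ included in the list. By (3.8), and in setting (C) also by (3.2) and (3.10),
$$\|\sigma\|^p+[\sigma]_s^2\le C\Delta.\tag{3.12}$$
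Pointwise,
$$(s^2+\sigma^2)^{p/2}-s^p\le\tfrac p2(s^2+\sigma^2)^{p/2-1}\sigma^2\le C(s^{p-2}\sigma^2+\sigma^p).$$
So instruction 4 increases $\|s\|^p$ by at most $C\Delta$. Summing over the rounds gives $\|s\|^p\le Cm$.

Now let $z\in D$ and $g=f_0(z)-f_0(u_n)$. Optimality of $u_n$ on the initial set of the stage gives $\mu\|z-u_n\|^p\le g$. By (3.1),
$$m\le g+\|s\|^{p-2}\|z-u_n\|^2\le g+Cm^{1-2/p}g^{2/p}.$$
This implies $m\le Cg$ and proves (3.11). Taking $z=z^\dagger$, we obtain
$$m\le CR^p,\qquad\|s\|\le CR.\tag{3.13}$$

**Step 4. The stage ends within the stated costs.**

By Step 2 and (3.13), instruction 1 makes at most $C(R/\delta)^p$ cuts in the whole stage.

Consider the first $k$ complete rounds, with final lists $\mathbf d_i$ and increments $\Delta_i$. Put $\ell_i=\operatorname{Rad}(L\mathbf d_i)$. In each of these rounds $c^+\in H^*(v)$, so
$$\ell_i\ge\|L(c-c^+)\|\ge\langle Lc,v\rangle>\varepsilon.\tag{3.14}$$

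We also have
$$\sum_{i=1}^k\ell_i^q\le C\Lambda^q.\tag{3.15}$$
To prove this, first let $q=p$. Then $\operatorname{Rad}(\mathbf d_i)^p\le C\Delta_i$, by (3.8) in setting (A), and by (3.12) and Lemma 2.3(3) otherwise. Since $\sum_i\Delta_i\le CR^p$, (3.15) follows.

If $q<p$, then $E_3$ has cotype $q$. The square function of the concatenation of $\mathbf d_1,\dots,\mathbf d_k$ is the weight $s$ after these rounds. Lemma 2.3(3), Lemma 2.3(4) and (3.13) give
$$\Big(\sum_i\ell_i^q\Big)^{1/q}\le C_q\|L\|\sqrt p\,\|s\|\le C\Lambda,$$
which is (3.15).

By (3.14) and (3.15), $k\le C(\Lambda/\varepsilon)^q$. Thus the stage ends. From now on, let $k$ be the total number of its complete rounds. In setting (C), (3.10) and (3.13) also give $k\le C(R/\delta)^p$.

Apart from the evaluations that lead to cuts in instruction 1, a round evaluates $W$ at most twice. This proves the bounds on $N_{\rm fix}$. In (A) and (B), a round evaluates each of $L,L^*$ at most once, which completes the proof of (3.7).

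In (C), the $i$-th complete round uses at most $C\ell_i/\varepsilon$ linear evaluations, by Proposition 3.1 and (3.14). The final round uses at most $C(1+\|L\|\rho/\varepsilon)\le C\Lambda/\varepsilon$. By (3.14), (3.15) and Hölder's inequality,
$$\sum_i\frac{\ell_i}\varepsilon\le\sum_i\Big(\frac{\ell_i}\varepsilon\Big)^q\le C\Big(\frac\Lambda\varepsilon\Big)^q,\qquad\sum_i\frac{\ell_i}\varepsilon\le Ck^{1-1/q}\frac\Lambda\varepsilon.$$
Both entries of the minimum in (3.6) are at least $\Lambda/\varepsilon$, so (3.6) follows.

If both tolerances are at least halved at each stage, every bound at least doubles. Summing a geometric series gives the assertion on total costs.

**Step 5. The sequence converges strongly to $z^\dagger$.**

The numbers $f_0(u_n)$ are nondecreasing and at most $f_0(z^\dagger)$. For $l>n$,
$$\mu\|u_l-u_n\|^p\le f_0(u_l)-f_0(u_n).$$
Hence $u_n\to z^*$ for some $z^*$ with $f_0(z^*)\le f_0(z^\dagger)$.

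Let $c_n$ be the last centre of stage $n$. The point $u_{n+1}$ belongs to the last set $D$ of that stage. So (3.11), applied at the end of the stage, gives
$$\mu\|c_n-u_n\|^p\le f_0(c_n)-f_0(u_n)\le m\le C\big(f_0(u_{n+1})-f_0(u_n)\big)\to0.$$
Also $\|z_n-c_n\|\le\delta_n$. Therefore $z_n\to z^*$.

The stopping tests give $\|Lz_n\|\le\varepsilon_n$ and $\|z_n-Wz_n\|\le\delta_n$. Thus $Lz^*=0$ and $Wz_n\to z^*$. Since $W$ is closed, $z^*\in\Gamma$. Finally, $f_0(z^*)\le f_0(z^\dagger)$ forces $z^*=z^\dagger$. □

**Corollary 3.1.** *Let each of $E_1,E_2$ be $l_p$, $L_p(\Omega)$, or $W^{m,p}(\Omega)$ with the norm $(\sum_{|\alpha|\le m}\|\partial^\alpha x\|_p^p)^{1/p}$, where $2\le p<\infty$. Let $E_3$ be a Hilbert space, and let $A,B,T,S,\Gamma$ be as in Theorem 3.1. Then Algorithm 3.1, in setting (C), converges strongly to $\Pi_\Gamma z_0$. Its $n$-th stage has*
$$N_{\rm fix}=O(\delta_n^{-p}),\qquad N_{\rm lin}=O\big(\min\{\varepsilon_n^{-2},\ \delta_n^{-p/2}\varepsilon_n^{-1}\}\big).$$

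*Proof.* These spaces are isometric to closed subspaces of $L_p$ spaces, and $E_3$ is isometric to an $L_2$ space. Apply Theorem 3.1 with $r=q=2$. □

**Remark 3.1.** The algorithm uses none of $\|A\|$, $\|B\|$, $R$ and $\Lambda$. Closedness enters only at the end of Step 5. The evaluation bounds therefore hold for all quasi-$\phi$-nonexpansive mappings with $\Gamma\ne\emptyset$.

### 3.3. Optimality

Let $E_1=E_2=L_p[0,1]$ and $E_3=L_r[0,1]$. Let $\mathcal P$ be the class of problems in which $0<\|A\|,\|B\|\le1$, the mappings $T,S$ are continuous and quasi-$\phi$-nonexpansive, and $\Gamma$ contains a point of norm at most $1$.

A *deterministic method* learns about a problem only by evaluating $T,S,A,B,A^*,B^*$. Each query, and the output, may be an arbitrary function of the earlier answers. The method is *admissible for $(\varepsilon,\delta)$* if, for some finite $M$, it returns an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P$ within $M$ evaluations. There is no restriction on the size of $M$.

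**Theorem 3.2.** *Let $2\le p<\infty$, $1<r<\infty$ and $q=\min\{p,\max\{2,r\}\}$. There are $c_0,c_1>0$, depending only on $p,r$, such that for $0<\varepsilon,\delta\le c_0$ every admissible deterministic method satisfies*
$$\sup_{\mathcal P}N_{\rm lin}\ge c_1\min\{\varepsilon^{-q},\ \delta^{-p(1-1/q)}\varepsilon^{-1}\},\qquad\sup_{\mathcal P}N_{\rm fix}\ge c_1\delta^{-p}.$$
*The first stage of Algorithm 3.1 in setting (C), with $z_0=0$ and $(\varepsilon_1,\delta_1)=(\varepsilon,\delta)$, attains both orders simultaneously.*

*Proof.* The last assertion is (3.6) with $R=1$ and $\Lambda=2$.

For the lower bounds, take $S=0$ and a fixed rank-one operator $B$ of norm $\varepsilon$. An $(\varepsilon,\delta)$-solution then has $\|y\|\le\delta\le1$, and hence
$$\|Ax\|\le2\varepsilon,\qquad\|x-Tx\|\le\delta.\tag{3.16}$$

**Step 1. Coordinates and parameters.**

Let $\bar r=\max\{2,r\}$. There is $c_r\in(0,1]$ such that, for every $k$, some linear map $V:\ell_{\bar r}^k(\ell_2)\to L_r[0,1]$ satisfies
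$$c_r\|w\|\le\|Vw\|\le\|w\|.$$
This follows from Khintchine's inequality. For $r\le2$, use one Rademacher sequence. For $r>2$, use Rademacher sequences on $k$ disjoint intervals.

Put $c_0=c_r/(16\sqrt{8p})$ and
$$k=\big\lfloor\min\{(c_0/\delta)^p,(c_0/\varepsilon)^q\}\big\rfloor,\qquad m=\big\lfloor c_0k^{-1/q}/\varepsilon\big\rfloor,$$
$$\eta=k^{-1/p}/\sqrt{8p},\qquad\kappa=\tfrac12k^{1/p-1/q}.$$
Then $k,m\ge1$, and for a suitable $c_1=c_1(p,r)>0$,
$$\eta\ge2\delta,\qquad\frac{2\varepsilon}{c_r\kappa}\le\frac\eta{4m},\qquad km\ge c_1\min\{\varepsilon^{-q},\delta^{-p(1-1/q)}\varepsilon^{-1}\}.\tag{3.17}$$

Divide $[0,1]$ into $k+1$ intervals. This writes $E_1$ as the $\ell_p$ sum of spaces $X_0,\dots,X_k$, each isometric to $L_p[0,1]$. We write $x=(x_0,\dots,x_k)$.

For $j\ge1$, let $P_j:X_j\to\ell_2$ be the map giving the Rademacher coefficients, after this identification. By Bessel's inequality, $\|P_j\|\le1$. By Khintchine's inequality, $P_j$ has a right inverse of norm at most $\sqrt p$. Fix also a norm-one functional $\xi_0$ on $X_0$, and write $\xi_0(x)=\xi_0(x_0)$.

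**Step 2. A family of problems.**

For each $j=1,\dots,k$, let $a_{j,0},\dots,a_{j,m}$ be orthonormal in $\ell_2$. Put $\xi_{j,i}(x)=\langle P_jx_j,a_{j,i}\rangle$. With $\omega_1=m^{-1/2}$ and $\omega_i=1$ for $i>1$, define
$$G_jw=\sum_{i=1}^m\langle w,a_{j,i}-\omega_ia_{j,i-1}\rangle a_{j,i},\qquad Ax=\kappa V\big((G_jP_jx_j)_{j=1}^k\big).$$
We have $\|G_j\|\le2$, and $\|\cdot\|_{\bar r}\le k^{1/q-1/p}\|\cdot\|_p$ on $\mathbb R^k$. Therefore $0<\|A\|\le1$.

Let $\alpha\in[0,\frac12]$. Let $\lambda:\mathbb R\to(0,1]$ and $\chi:\mathbb R\to[0,1]$ be continuous, with $\chi(\alpha)=1$. Put $\tau(t)=t+\lambda(t)(\alpha-t)$ and
$$\theta_1(x)=1,\qquad\theta_j(x)=\min\Big\{1,\ \chi(\xi_0(x))+\frac{4\sqrt m}\eta|\xi_{j-1,m}(x)|\Big\}\quad(j\ge2).$$
Using Lemma 2.6 in each $X_j$, define
$$(Tx)_0=\pi_{\xi_0}\big(x_0,\tau(\xi_0(x))\big),\qquad(Tx)_j=\pi_{\xi_{j,0}}\Big(x_j,\ \xi_{j,0}(x)+\theta_j(x)\big(\eta-\xi_{j,0}(x)\big)\Big).\tag{3.18}$$

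The mapping $T$ is continuous. At a fixed point we must have $\xi_0(x)=\alpha$, and then every $\theta_j(x)$ equals $1$. Hence
$$F(T)=\{x:\xi_0(x)=\alpha,\ \xi_{j,0}(x)=\eta\text{ for all }j\}.$$
In (3.18), each functional is moved to a value between its present value and its value on $F(T)$. Adding the inequalities of Lemma 2.6 over the blocks shows that $T$ is quasi-$\phi$-nonexpansive.

The vector $\eta(a_{j,0}+m^{-1/2}\sum_{i\ge1}a_{j,i})$ lies in $\ker G_j$. It equals $P_jx_j$ for some $x_j$ of norm at most $\sqrt{2p}\,\eta$. Choose also $x_0$ with $\xi_0(x_0)=\|x_0\|=\alpha$. Then $(x,0)\in\Gamma$ and
$$\|x\|\le\alpha+k^{1/p}\sqrt{2p}\,\eta\le1.$$
So every problem of this family belongs to $\mathcal P$.

**Step 3. Every $x$ satisfying (3.16) has $\xi_{k,m}(x)\ne0$.**

By (3.17), $\|G_jP_jx_j\|\le\|Ax\|/(c_r\kappa)\le\eta/(4m)$ for every $j$.

Suppose that $\theta_j(x)=1$. Then $\xi_{j,0}(Tx)=\eta$, so $\xi_{j,0}(x)\ge\eta-\delta\ge\eta/2$. The $m$ coefficients of $G_jP_jx_j$ add up to $\xi_{j,m}(x)-m^{-1/2}\xi_{j,0}(x)$. Therefore
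$$\xi_{j,m}(x)\ge\frac\eta{2\sqrt m}-\sqrt m\,\|G_jP_jx_j\|\ge\frac\eta{4\sqrt m}.$$
If $j<k$, this gives $\theta_{j+1}(x)=1$. Since $\theta_1=1$, induction proves the claim.

**Step 4. The lower bound on $N_{\rm lin}$.**

We choose the parameters while the method runs. Call the vectors $a_{j,i}$ with $i\ge1$ *links*, and order the $km$ links lexicographically. The *trace in block $j$* of a query $Tx$ or $Ax$ is $P_jx_j$. For a query $A^*v$, it is the $j$-th component of $V^*v$.

Whenever we choose a vector $a_{j,i}$, we take a unit vector orthogonal to the vectors already chosen in block $j$. We also make it orthogonal to the traces in that block of all queries received so far, including the pending one. These are finitely many conditions in $\ell_2$.

At the outset, choose $a_{1,0}$ and put $I=[0,\frac12]$. Then proceed as follows.

- On a query to $A$ or $A^*$, choose the next link. If this link is $a_{j,m}$ with $j<k$, choose $a_{j+1,0}$ as well.
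- On a query $Tx$ with a new value $t=\xi_0(x)$, shrink $I$ to a nondegenerate closed subinterval not containing $t$. Prescribe $\chi(t)=0$, and prescribe $\tau(t)$ to be the point of $I$ nearest to $t$.

After finitely many queries, these choices can be completed to a problem of Step 2. Choose the remaining vectors by the same orthogonality rule, and take $\alpha\in I$. No queried value $t$ equals $\alpha$. Each prescribed $\tau(t)$ differs from $t$ and lies between $t$ and $\alpha$, so it prescribes a value $\lambda(t)\in(0,1]$. Piecewise linear interpolation, constant outside a bounded interval, supplies $\lambda$ and $\chi$.

We check that each answer is determined when it is due, whatever the later choices are.

- *Query $Ax$.* If the link $a_{j,i}$ is still unchosen, then both it and $a_{j,i-1}$ are chosen no earlier than the present query. Both are orthogonal to $P_jx_j$, so the corresponding term of $G_jP_jx_j$ vanishes.
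- *Query $A^*v$.* We have $G_j^*w=\sum_i\langle w,a_{j,i}\rangle(a_{j,i}-\omega_ia_{j,i-1})$. When $w$ is the trace of the query, the terms of the unchosen links vanish.
- *Query $Tx$.* The values of $\tau$ and $\chi$ at $\xi_0(x)$ are prescribed. If $a_{j,0}$ has been chosen, then $j=1$ or $a_{j-1,m}$ has been chosen too, so $(Tx)_j$ is determined. Otherwise $a_{j-1,m}$ is unchosen, so $\theta_j(x)=0$ and $(Tx)_j=x_j$.

Thus every finite record containing at most $km$ queries to $A,A^*$ is the record of the method on some problem in $\mathcal P$.

Suppose that the method never makes $km$ such queries. By admissibility, it stops with some output $(x,y)$. The last link $a_{k,m}$ is still unchosen, and we may take it orthogonal to $P_kx_k$ as well. By Step 3, the output is then not an $(\varepsilon,\delta)$-solution, a contradiction. Hence $\sup_{\mathcal P}N_{\rm lin}\ge km$, and (3.17) gives the first bound.

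**Step 5. The lower bound on $N_{\rm fix}$.**

Now take $k=\lfloor(c_0/\delta)^p\rfloor$, with the corresponding blocks and $\eta=k^{-1/p}/\sqrt{8p}\ge2\delta$. Let $Ax=\xi_0(x)e$ for a fixed unit vector $e\in E_3$. Put $(Tx)_0=x_0$, and define $(Tx)_j$ for $j\geq1$ by (3.18), with
$$\theta_1=1,\qquad\theta_j(x)=\min\{1,\ 2|\xi_{j-1,0}(x)|/\eta\}\quad(j\ge2).$$
Induction on $j$ gives $F(T)=\{x:\xi_{j,0}(x)=\eta\text{ for all }j\}$. As in Step 2, the problem belongs to $\mathcal P$. The same induction shows that $\|x-Tx\|\le\delta$ forces $\xi_{k,0}(x)\ge\eta/2$.

At the $j$-th query to $T$, choose $a_{j,0}$ orthogonal to the traces in block $j$ of all queries to $T$ so far, including this one. For this query, $\theta_l(x)=0$ for every $l>j$. So the answer does not depend on later choices.

If the method stops after fewer than $k$ queries to $T$, complete the choices so that $\xi_{k,0}$ also vanishes at its output. The output is then not an $(\varepsilon,\delta)$-solution. Hence $\sup_{\mathcal P}N_{\rm fix}\ge k\ge\frac12(c_0/\delta)^p$. Decreasing $c_1$ if necessary finishes the proof. □

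## 4. APPLICATIONS

### 4.1. Split equality variational inclusion problem

Let $M_i:E_i\to2^{E_i^*}$, $i=1,2$, be maximal monotone, and put
$$\Omega=\{(x,y):0\in M_1x,\ 0\in M_2y,\ Ax=By\}.$$

**Theorem 4.1.** *Assume one of the settings (A), (B), (C), and let $\Omega\ne\emptyset$. For $\lambda>0$, put $T=(J_p+\lambda M_1)^{-1}J_p$ and $S=(J_p+\lambda M_2)^{-1}J_p$. Then Algorithm 3.1 converges strongly to $\Pi_\Omega z_0$, with the evaluation bounds of Theorem 3.1.*

*Proof.* On a reflexive, smooth and strictly convex space, $J_p+\lambda M$ is onto for every maximal monotone $M$, by Browder's surjectivity theorem [6]. Since $J_p$ is strictly monotone, $T$ is single-valued and everywhere defined. Clearly $F(T)=M_1^{-1}0$.

The equation $w=Tx$ means that $(J_px-J_pw)/\lambda\in M_1w$. For $z\in M_1^{-1}0$, monotonicity gives $\langle z-w,J_pw-J_px\rangle\ge0$. By (2.1), $T$ is quasi-$\phi$-nonexpansive.

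The map $J_p$ is norm-to-weak continuous, and the graph of $M_1$ is sequentially closed in the norm $\times$ weak topology. Hence $T$ is closed. The same arguments apply to $S$, and Theorem 3.1 gives the result. □

### 4.2. Split equality problem

**Theorem 4.2.** *Assume one of the settings (A), (B), (C). Let $\mathcal C\subset E_1$ and $\mathcal Q\subset E_2$ be closed and convex, and suppose that $\Gamma=\{(x,y)\in\mathcal C\times\mathcal Q:Ax=By\}$ is nonempty. With $T=\Pi_{\mathcal C}$ and $S=\Pi_{\mathcal Q}$, Algorithm 3.1 converges strongly to $\Pi_\Gamma z_0$, with the evaluation bounds of Theorem 3.1.*

*Proof.* These projections are the resolvents of the normal cone operators of $\mathcal C$ and $\mathcal Q$. Apply Theorem 4.1. □

## 5. ILLUSTRATIONS

**Example 5.1.** We justify Remark 1.1, using the notation of algorithm (3.5) in [8]. Let $E_1=E_2=E_3$ be a Hilbert space, let $p=2$, and let $e$ be a unit vector. Take $A=B=T=I$ and $S=0$, so that $\Gamma=\{(0,0)\}$.

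Start from $x_0=x_1=e$ and $y_0=y_1=2e$. For every step size $\gamma>0$, that algorithm gives $w_1=e$ and $r_1=u_1=(1+\gamma)e$. Hence
$$C_2=\{u:\|u-r_1\|\le\|u-w_1\|\}=\{u:\langle u,e\rangle\ge1+\gamma/2\}.$$
Every later iterate $x_n$, if it is defined, lies in $C_2$. So $x_n$ cannot converge to $0$.

**Example 5.2.** Table 1 lists the orders given by Theorem 3.1 for $E_1=E_2=L_4[0,1]$. By Theorem 3.2, the last three rows are optimal for $E_3=L_r[0,1]$.

TABLE 1. Orders of the two costs for $p=4$

| Setting | $N_{\rm fix}$ | $N_{\rm lin}$ |
|---|---|---|
| (A), any $E_3$ | $\delta^{-4}+\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| (B), $E_3=L_1$ | $\delta^{-4}+\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| (C), $1<r\le2$ | $\delta^{-4}$ | $\min\{\varepsilon^{-2},\ \delta^{-2}\varepsilon^{-1}\}$ |
| (C), $r=3$ | $\delta^{-4}$ | $\min\{\varepsilon^{-3},\ \delta^{-8/3}\varepsilon^{-1}\}$ |
| (C), $4\le r<\infty$ | $\delta^{-4}$ | $\min\{\varepsilon^{-4},\ \delta^{-3}\varepsilon^{-1}\}$ |

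**Remark 5.1.** Optimality is proved for deterministic methods on the class $\mathcal P$. We do not claim it for randomized methods, for every subspace of $L_p$, for settings (A) and (B), or for the special mappings of Section 4. The arithmetic cost of the auxiliary convex minimizations, which involve no further evaluations, is not estimated.
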